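# Worst-Case Delay of Safety Filters for Black-Box Controllers: Polynomial in the Plane, Exponential in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time the best safety filter must lose if it may override a robot's velocity command only in a thin layer around the obstacles, and sees that command only at the robot's own position. We assume a connected safe set with compact boundary, unique nearest obstacle points near the obstacles, and a goal outside the layer. The nominal controller is any $L$-Lipschitz global stabilizer that, without obstacles, settles from a fixed ball within time $T\ge 1/L$ while magnifying initial errors by at most a factor $A$. We construct a deterministic filter with memory, using neither a map nor the goal, that settles in $\mathbb R^n$ within time $O\big(T(LT)^2(LT+A)^{n-2}\big)$. For $n\ge3$ and bounded obstacles, even a single ball, we prove that every filter needs time $TA^{n-2}/(LT)^{C}$ on some such controller, provided $LT\ge C$ and $(LT)^C\le A\le e^{cLT}$. Here $c$ and $C$ depend only on the geometry. The lower bound allows the filter the map, the goal, unlimited memory and randomization. Thus the exponent $n-2$ is exact, and the optimal worst-case slowdown is at most polynomial in $LT$ in the plane but exponential in every higher dimension.

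## I. Introduction

### A. Motivation and Prior Works

A safety filter is meant to let one design a controller for a task first and attend to obstacles afterwards [1]. The safety velocity cone method [2] is a clear example. Its Lipschitz implementation by Smaili and Berkane [3] changes the nominal command only in a thin layer around the obstacles, and it is safe for any nominal controller. Almost global convergence, however, is proved there for one linear nominal law, under the curvature condition of Arslan and Koditschek [4]. A sequel treats gradient laws under a relative curvature condition [5].

This gap between safety and convergence is typical. Filters based on control barrier functions can create stable undesired equilibria, limit cycles and unbounded solutions [6]–[8], and changing the barrier function does not move those equilibria [9]. The usual remedies draw on knowledge of the task. One may retune the nominal controller [10], or decide where to leave an obstacle by using the goal position or a measured intensity [11]–[13]. A filter wrapped around a black box, such as a learned or proprietary policy, has no such measure of progress.

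The negative results above concern particular filters. They leave open whether a better filter could preserve the convergence of every stabilizing controller, and at what cost in time. This paper answers both questions for the first-order robot and the layer used in [3].

### B. Contributions of the Paper

We work under Assumption 1 below, which allows nonconvex obstacles and has no condition comparing curvature with distance to the goal.

1. We give a filter with memory that is safe and converges from every safe initial position, for every locally Lipschitz globally stabilizing controller. It uses exact measurements of position, range, bearing and the current command. Given the bounds $L,T,A$, its settling time is $O\big(T(LT)^2(LT+A)^{n-2}\big)$ (Theorem 1 and Corollary 1).
2. For $n\ge3$, bounded obstacles and the parameter range in the abstract, no black-box filter acting in the layer improves on this by more than a power of $LT$ (Theorem 2).
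3. With only $L$ and $T$ prescribed, the optimal worst-case settling time is $O(L^2T^3)$ in the plane. For $n\geq 3$, bounded obstacles and large $LT$, it is $Te^{\Theta(LT)}$ (Theorem 3).

Several ingredients have classical origins. Leaving an obstacle tangentially is familiar from TangentBug [14]. Lemma 2 is a shooting argument in the spirit of Ważewski [15], and the order of trials is greedy exploration of a directed graph [16]. The lower bound hides a small perturbation, as in oracle complexity [17], [18], and uses Yao's averaging argument [19]. Its main difficulty is that the perturbation must remove all recurrence from the nominal flow while remaining hard for the filter to find.

### C. Organization of the Paper

Section II defines controllers, filters and settling time. Section III constructs and analyzes the filter. Section IV proves the lower bound and combines the two estimates. Section V discusses the scope of the results.

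### D. Notation

We write $\mathcal B(x,r)$ for a closed Euclidean ball, $\complement\mathcal A$ for the complement of a set and $\mathbf d_{\mathcal A}$ for the distance to it. The flow of the nominal field under discussion, with obstacles ignored, is $\varphi_t$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the geometric data $n,\mathcal X,\epsilon,\epsilon',\mathcal G,\mathcal D$ introduced next.

## II. Problem Formulation

Let the free space $\mathcal X\subset\mathbb R^n$, $n\ge2$, be closed with nonempty compact boundary. The robot obeys $\dot x=u$ and has goal $x_d$. Fix margins $0<\epsilon<\epsilon'$ and put
$$
d(x):=\mathbf d_{\complement\mathcal X}(x)-\epsilon,\qquad \delta:=\epsilon'-\epsilon .
$$
The safe set is $\mathcal X_\epsilon:=\{d\ge0\}$, and the *layer* is $\mathcal L:=\{0\le d\le\delta\}$.

**Assumption 1.** For some $h>\epsilon'$, each point of $\mathcal X$ at distance less than $h$ from $\partial\mathcal X$ has a unique nearest point on $\partial\mathcal X$. The set $\mathcal X_\epsilon$ is connected, and $d(x_d)>\delta$.

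By [20, Theorem 4.8], $d$ is $C^1$ where $-\epsilon<d<h-\epsilon$, and it grows there at unit rate along straight normal segments. Hence $\Sigma:=\{d=\delta/2\}$ is a compact $C^1$ hypersurface, with components $\Sigma_1,\dots,\Sigma_M$. The layer is the disjoint union of the *collars* $\mathcal L_i\cong\Sigma_i\times[0,\delta]$ formed by these segments. We use two consequences.

- **(G1)** For $0\le s<h-\epsilon$, the sets $\{d\ge s\}$ and $\{d>s\}$ are connected. The first is a retract of $\mathcal X_\epsilon$, and the second is an increasing union of such retracts.
- **(G2)** A path that starts in $\{d>\delta/2\}$ and avoids $\Sigma_i$ meets $\mathcal L_i$ only where $d>\delta/2$. Indeed, $\Sigma_i$ separates the two halves of its collar in $\mathbb R^n$ by the Jordan–Brouwer theorem, and $\{d>\delta/2\}$ lies on one side by (G1).

Fix closed balls $\mathcal G\subset\mathcal D$ of positive radius, centered at $x_d$, with $\mathcal G\subset\{d>\delta\}$ and $\mathcal L\subset\mathcal D$. For $L,T>0$ with $LT\ge1$, and $A\ge1$, let $\mathcal K(L,T,A)$ consist of the nominal controllers $\kappa_0:\mathbb R^n\to\mathbb R^n$ such that:

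- **(N1)** $\kappa_0$ is $L$-Lipschitz, and $x_d$ is globally asymptotically stable for $\dot x=\kappa_0(x)$.
- **(N2)** $\varphi_t(\mathcal D)\subset\mathcal G$ for all $t\ge T$.
- **(N3)** $\|\varphi_t(x)-\varphi_t(x')\|\le A\|x-x'\|$ for $x,x'\in\mathcal D$ and $0\le t\le T$.

By Grönwall's inequality, (N3) imposes no restriction when $A=e^{LT}$.

A deterministic *filter* assigns to each initial position $x_0\in\mathcal X_\epsilon$ and each admissible $\kappa_0$ a locally absolutely continuous path $x:[0,\infty)\to\mathbb R^n$, starting at $x_0$, with three properties.

- **(F1) Safety.** The path stays in $\mathcal X_\epsilon$.
- **(F2) No intervention outside the layer.** For almost every $t$ with $d(x(t))>\delta$, one has $\dot x(t)=\kappa_0(x(t))$.
- **(F3) Black-box access.** If another admissible controller agrees with $\kappa_0$ on a neighborhood of $x([0,t])$, it produces the same path on $[0,t]$.

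The controller of [3] has these properties. The definition also permits knowledge of the map and the goal, arbitrary memory and computation, and unbounded speed in the layer. A randomized filter is a measurable random choice of a deterministic one.

The *settling time* is $t^*:=\inf\{t:x([t,\infty))\subset\mathcal G\}$. We seek
$$
\mathcal T(L,T,A):=\inf_{\text{filters}}\ \sup_{\substack{\kappa_0\in\mathcal K(L,T,A)\\ x_0\in\mathcal X_\epsilon\cap\mathcal D}}\mathbb E\,t^* .
$$

## III. Distance-Based Filter with Memory

### A. Feedback Control Design

The filter must find a point from which the nominal controller does not bring the robot back to the same obstacle. Trying the whole boundary at resolution $1/A$ would take about $A^{n-1}$ attempts. We will show that a set of dimension $n-2$ suffices. This set stands in for the tangency set $\{x\in\Sigma:\kappa_0(x)^\top\nabla d(x)=0\}$, where the projection in [3] switches off. The tangency set itself can be too irregular to search.

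Set
$$
\ell:=\frac{\delta}{200LT},
$$
and tile $\mathbb R^n$ by a grid of closed cubes of diameter $\ell/2$. Call a cube *active* if its center $m$ satisfies $|d(m)-\delta/2|\le\delta/4$. The band
$$
\mathcal A_i:=\{x\in\mathcal L_i:|d(x)-\delta/2|\le\delta/5\}
$$
is connected, and every cube meeting it is active. Let $\mathcal C_i$ be the component of the union of active cubes that contains $\mathcal A_i$. Then $\mathcal C_i\subset\mathcal L_i$.

A *flight* starts at a point with $d>\delta/2$ and applies $u=\kappa_0(x)$ until the robot reaches $\Sigma$, possibly forever. Between flights, the robot moves inside the layer at speed $\delta/T$. The filter follows three rules.

**Start.** If $d(x_0)>\delta/2$, begin a flight. Otherwise move along $\nabla d$ to $\Sigma$.

**Survey.** Suppose the robot reaches $\Sigma_i$ for the first time, at a point $q_i$. It recognizes this because $q_i$ lies in no previously surveyed component. It explores $\mathcal C_i$ by depth-first search, measuring $d$ at the centers of touching cubes, and records $\kappa_0(m)$ at every center $m$ of $\mathcal C_i$.

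To each such center with $\|\kappa_0(m)\|\ge10L\ell$, associate the vector $e_m:=\kappa_0(m)/\|\kappa_0(m)\|$ and the *gate*
$$
\{m+\ell e_m+v:\ v\perp e_m,\ \|v\|\le\ell\}.
$$
The points with $\|v\|=\ell$ form its *rim*, and the others are *inner points*. These gates lie in $\mathcal L_i\cap\{0<d<\delta\}$.

On each rim choose a $\delta/(20A)$-net with at most $C(1+A/(LT))^{n-2}$ points. In the plane this is just the two endpoints. The *release points* of $\mathcal L_i$ are the net points with $d>\delta/2$, together with
$$
o_i:=q_i+\tfrac{\delta}{2}\nabla d(q_i),
$$
which satisfies $d(o_i)=\delta$.

**Trial.** Maintain a directed graph on the surveyed collars, whose edges are the completed flights from release points. Find a shortest directed path from the current collar to one with an unused release point. Repeat the flights on that path, then fly from the unused point and record the outcome. If no such path exists, halt.

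There are at most $C(LT)^n$ active cubes, so the total number of release points satisfies
$$
N_{\rm rel}\le C(LT)^2(LT+A)^{n-2}. \tag{1}
$$

Moving from an arrival point to a release point of the same collar takes time at most $CT$. To see this, join two centers of $\mathcal C_i$ by a chain of centers with steps at most $\delta/8$ and as few members as possible. Its segments lie in the layer. Its alternate members form a $\delta/8$-separated subset of $\mathcal D$, so it has at most $C$ members. Arrival points and rim points lie within $2\ell$ of a center, and $o_i$ is reached from $q_i$ along a normal segment.

### B. Safety and Stability Analysis

In the next two lemmas, Assumption 1 holds and $\kappa_0\in\mathcal K(L,T,A)$.

**Lemma 1.** *The field $\kappa_0$ is transversal to every gate. If $x\in\mathcal L_i$ and $|d(x)-\delta/2|\le\delta/10$, then $\varphi_t(x)$ is an inner point of a gate of $\mathcal L_i$ for some $t>0$.*

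*Proof.* Suppose the center $m$ has a gate. On $\mathcal B(m,2\ell)$ we have $\|\kappa_0-\kappa_0(m)\|\le2L\ell$. The component of $\kappa_0$ along $e_m$ is therefore at least $8L\ell$, and the orthogonal component has norm at most $2L\ell$. This proves transversality.

By (N2), the trajectory of $x$ leaves $\mathcal A_i$ within time $T$. Before leaving, it travels a distance of at least $\delta/10$. At some point $q\in\mathcal A_i$, its speed is thus at least $\delta/(10T)=20L\ell$. The center $m$ of a cube containing $q$ satisfies $\|q-m\|\le\ell/4$, so $m$ has a gate.

The point $q$ lies behind the hyperplane of that gate, at a distance between $3\ell/4$ and $5\ell/4$. By the bounds on the two components, the trajectory reaches the hyperplane without leaving $\mathcal B(m,2\ell)$. Its distance from the gate's center is then at most $\ell/4+5\ell/16<\ell$. ∎

**Lemma 2.** *Let $S$ be a nonempty set of indices of surveyed collars. One of these collars has a release point whose nominal trajectory never meets $\Sigma_S:=\bigcup_{i\in S}\Sigma_i$.*

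*Proof.* Let $W$ be the union of the gates of these collars. It is compact and disjoint from $\{d\ge\delta\}$. Call $x$ *clear* if no $\varphi_t(x)$ with $t>0$ is an inner point of one of these gates. The forward trajectory of a clear point consists of clear points. By Lemma 1, it stays at distance greater than $\delta/10$ from $\Sigma_S$.

Fix $i\in S$. If $o_i$ is clear, we are done. Otherwise consider the disjoint sets
$$
U_1:=\{x:x\text{ is not clear}\},\qquad
U_2:=\{x:\varphi_t(x)\notin W\text{ for all }t\ge0\}.
$$
The set $U_1$ is open by transversality. The set $U_2$ is open by continuous dependence on initial conditions and global asymptotic stability. We have $o_i\in U_1$ and $x_d\in U_2$.

Since $\{d\ge\delta\}$ is connected, it contains a point $x\notin U_1\cup U_2$. This point is clear, yet its trajectory meets $W$ at a positive time. It must do so at a rim point $p\in\mathcal L_j$ with $j\in S$, and $p$ is clear.

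The trajectory from $x$ to $p$ avoids $\Sigma_j$, so (G2) gives $d(p)>\delta/2$. Lemma 1 improves this to $d(p)>\delta/2+\delta/10$. A net point $p'$ within $\delta/(20A)$ of $p$ is therefore a release point. By (N3), its trajectory stays within $\delta/20$ of that of $p$ up to time $T$. Afterwards it stays in $\mathcal G$. It never meets $\Sigma_S$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\kappa_0\in\mathcal K(L,T,A)$. The rules above define a filter, and $x(t)\to x_d$ from every $x_0\in\mathcal X_\epsilon$. If also $x_0\in\mathcal D$, then*
$$
t^*\le C\,T(LT)^2(LT+A)^{n-2}. \tag{2}
$$

*Proof.* Flights stay in $\{d\ge\delta/2\}$, and all other motion stays in the layer. This gives (F1) and (F2). The rules use $\kappa_0$ only at visited points, which gives (F3).

Suppose the filter halts, and let $S$ index the collars reachable from the current one in the recorded graph. Every release point of these collars has been used, and every resulting flight ended on $\Sigma_S$. This contradicts Lemma 2, so the filter never halts.

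Each trial uses a new release point and consists of at most $M$ flights. Hence one of the first $MN_{\rm rel}+1$ flights never ends. That flight converges to $x_d$.

Now let $x_0\in\mathcal D$. By (N2), each completed flight lasts at most $T$, and the final flight settles within $T$. Each transfer between flights takes at most $CT$. The surveys have total length at most $C(LT)^n\ell$, so they take at most $CT(LT)^{n-1}$. Together with (1), these bounds give (2). ∎

**Corollary 1.** *For given margins, there is one filter, requiring no bounds on the controller, with the following property. In every environment satisfying Assumption 1, and for every locally Lipschitz $\kappa_0$ that globally asymptotically stabilizes $x_d$, the robot converges safely to $x_d$ from every $x_0\in\mathcal X_\epsilon$.*

*Proof.* Run the filter with $L=T=A=2^j$, starting from $j=0$. Whenever it halts, erase its records and increase $j$. Safety does not depend on the accuracy of these values. Each stage either halts or ends in an infinite flight, which converges to $x_d$.

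The analysis above uses the constant $L$ only on $\mathcal D$. There $\kappa_0$ is Lipschitz. The ball $\mathcal D$ is uniformly attracted, so (N2) holds with some $T_0$, and (N3) holds on $[0,T_0]$ with some $A_0$. Lemma 2 needs (N3) only up to $T_0$, since both trajectories lie in $\mathcal G$ afterwards. Thus no stage with sufficiently large $j$ can halt. ∎

Trajectories starting near $x_d$ are never modified, so the goal also remains Lyapunov stable.

## IV. A Lower Bound for All Filters

Throughout this section, Assumption 1 holds, $n\ge3$, and $\complement\mathcal X$ is bounded.

We construct controllers that carry a robot leaving the layer around a loop and back to the obstacles, unless it passes through one narrow window. Without obstacles, the flow aims itself at that window. The aiming takes place only where the filtered robot cannot observe it.

### A. Normal Form of the Obstacle Set

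Use cylindrical coordinates $x=(r\cos\theta,r\sin\theta,y)$, with $y\in\mathbb R^{n-2}$ and $\theta$ taken modulo $2\pi$. Define
$$
\mathcal Q:=\{|r-4|<1,\ |\theta|<1,\ \|y\|<1\}.
$$

Choose a similarity $a$ that maps the compact set $\{d\le\delta\}$ into $\mathcal Q$ and sends a point with $d<0$ to $(4,0,\dots,0)$. Both $\mathcal G$ and $a^{-1}(0)$ lie in the connected open set $\{d>\delta\}$. There is a smooth diffeomorphism $\Theta$, compactly supported in that set, which takes $x_d$ to $a^{-1}(0)$ and $\mathcal G$ into $a^{-1}(\mathcal B(0,1))$. To obtain it, shrink $\mathcal G$ radially and then move its center by the homogeneity lemma [21, §4].

Put $\Xi:=a\circ\Theta$ and $\mathcal N:=\Xi(\{d\le\delta\})\subset\mathcal Q$. Choose $0<\rho\le1/4$ and $R\ge7$ such that
$$
\begin{aligned}
&\mathcal H:=\{|r-4|\le\rho,\ |\theta|\le\rho,\ \|y\|\le\rho\}\subset\Xi(\{d<0\}),\\
&\mathcal B(0,\rho)\subset\Xi(\mathcal G)\subset\mathcal B(0,1),\\
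&\Xi(\mathcal D)\subset\mathcal Z:=\{r\le R,\ \|y\|\le R\}.
\end{aligned}
$$
We work in these coordinates until the proof of Theorem 2. A safe path never enters $\mathcal H$.

### B. A Family of Stabilizing Controllers

Fix smooth functions on $[0,\infty)$, with values in $[0,1]$ and finitely many monotone pieces, as follows:

- $\zeta_0=1$ on $[0,1/2]$ and $\zeta_0=0$ on $[1,\infty)$;
- $\zeta_1=1$ on $[2,6]$ and $\zeta_1=0$ outside $(1,7)$;
- $\zeta_2=1$ on $[1/2,3]\cup[5,\infty)$ and $\zeta_2=0$ on $[0,1/4]\cup[7/2,9/2]$.

Write $\chi$ for $\zeta_0$ when its argument is not $r$, and put $\gamma(r):=\chi(|r-4|/\rho)$.

Fix a smooth $\alpha:\mathbb R\to[0,2]$, supported in $(0,1)$, with integral one. For $\theta\in[0,2\pi)$, set
$$
\alpha_0(\theta):=\rho^{-1}\alpha(\theta/\rho),\qquad \alpha_j(\theta):=\alpha(\theta-j),\quad j=1,\dots,4 .
$$
*Sector $j$* is the angular interval $[j,j+1]$ for $j=0,\dots,4$, and sector 5 is $[5,2\pi]$.

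Let $\tau$ exceed a sufficiently large constant, and take
$$
e^{-\tau/2}\le\eta\le\rho,\qquad s_1:=\log\frac{16}{\rho\eta},\qquad s_3:=\log\frac4\eta . \tag{3}
$$
Then $s_3\le s_1\le\tau$. For $w\in\mathbb R^{n-2}$ with $\|w\|\le\rho/4$, consider the field
$$
\begin{aligned}
\dot\theta&=1/\tau,\\
\dot r&=-\zeta_0r+\frac{\zeta_1}{\tau}\Big[(s_1\alpha_1-s_3\alpha_3)(4-r)-\eta\,\alpha_2\,\chi\Big(\frac{\|y-w\|}{\eta}\Big)\Big]-\alpha_4\zeta_2r,\\
\dot y&=-\zeta_0y+\frac{\alpha_0}{\tau}\,\gamma\,\chi\Big(\frac{\|y\|}{\rho}\Big)w-\alpha_4(1-\zeta_0)\big(y-(1-\gamma)w\big),
\end{aligned}\tag{4}
$$
where $\zeta_j$ and $\gamma$ are evaluated at $r$.

Sector 1 compresses trajectories towards $r=4$. Sector 2 pushes those with $y\approx w$ slightly inward, and sector 3 amplifies the push. Sector 4 carries the displaced trajectories towards the goal. Sectors 4 and 0 together aim the remaining ones at $y=w$.

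For $r\le1/4$, (4) is the stable linear field $\dot\theta=1/\tau$, $\dot r=-r$, $\dot y=-y$. In particular, (4) is smooth across the axis. Fix a smooth compactly supported $\psi:\mathbb R^n\to[0,1]$ that equals one exactly on $\mathcal Z$. Define $f_w$ as $\psi$ times the field (4), plus $1-\psi$ times this linear field.

**Lemma 3.** *The field $f_w$ is smooth and $C$-Lipschitz, and the origin is globally asymptotically stable. Every trajectory from $\mathcal Z$ stays in $\mathcal Z$ and lies in $\mathcal B(0,\rho)$ for $t\ge15\tau$.*

*Proof.* We have $s_j/\tau\le1$, and the term containing $\alpha_2$ has derivative $O(1/\tau)$. All other cutoffs are fixed, and $f_w$ is linear outside a fixed compact set. This gives the Lipschitz bound.

Under (4), $r$ is nonincreasing where $r\ge7$, and $\|y\|$ is nonincreasing where $\|y\|\ge1$. Hence $\mathcal Z$ is positively invariant. Consider a trajectory in $\mathcal Z$.

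*Capture.* Suppose $r\le3$ on entering sector 4. While $r\geq1/2$ in that sector, $\dot r\le-\alpha_4r$. Since $\int\alpha_4\,dt=\tau$, the trajectory leaves the sector with $r\le1/2$. From then on, $\dot r\le-r$ and $\dot y=-y$.

*Aiming.* Consider any complete passage through sector 4. The radius is nonincreasing and ends at most $5$, because $Re^{-\tau}\le5$. If it ends at most $1$, it stays at most $1$, and capture occurs on the next passage.

Suppose it ends above $1$. Then $\zeta_0=0$ throughout the passage. Also $\gamma(r)$ is constant, because every radius in $[7/2,9/2]$ is stationary and $\gamma$ vanishes outside that interval. At the end of the passage,
$$
\|y-(1-\gamma)w\|\le(R+1)e^{-\tau}\le\eta/4 .
$$
Sector 5 leaves $(r,y)$ unchanged. Sector 0 leaves $r$ unchanged and adds exactly $\gamma w$ to $y$, since $\|y\|\le\rho/2$ along that displacement. The level $r=1$ is invariant in sectors 1–3. Consequently,
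$$
r\le5\ \text{ on entering sector 1},\qquad r>1\ \text{ and }\ \|y-w\|\le\eta/4\ \text{ in sectors 1–3}. \tag{5}
$$

*Ejection.* Under (5), comparison of scalar solutions gives $r\le4+e^{-s_1}\le4+\eta/2$ after sector 1. It gives $r\le4-\eta/2$ after sector 2, and $r\le4-e^{s_3}\eta/2=2$ after sector 3. Capture follows.

A trajectory reaches the start of sector 4 within time $2\pi\tau$. It therefore has $r\le1/2$ by time $(4\pi+1)\tau\le14\tau$. A further time $\tau$ brings it permanently into $\mathcal B(0,\rho)$.

The origin is locally exponentially stable, so its basin is an open set containing $\mathcal Z$. Outside $\mathcal Z$ we have $\psi<1$, and $\max(r,\|y\|)$ strictly decreases. Every trajectory thus approaches $\mathcal Z$ and enters the basin. ∎

For the sharp exponent, we must show that the amplification $1/\eta$ occurs only once along a trajectory.

**Lemma 4.** *For $x\in\mathcal Z$ and $0\le t\le15\tau$, the flow of $f_w$ satisfies $\|D\varphi_t(x)\|\le\tau^C/\eta$.*

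*Proof.* *Cutoffs.* Let $\xi$ be one of $\zeta_0,\zeta_1,\zeta_2$, extended by a constant to negative arguments. It is nonnegative with bounded second derivative, so Taylor's formula gives $|\xi'|\le C\sqrt\xi$.

Suppose that $r$ is monotone on a time interval of length at most $2\tau$. Suppose also that $0\le\beta(t)\le2$, and that $|\dot r|\ge\beta\xi(r)/4$ whenever $\xi'(r)\ne0$. Then
$$
\int\beta\,|\xi'(r)|\,dt\le C\log\tau. \tag{6}
$$
Indeed, the times with $\xi\le\tau^{-2}$ contribute at most $C$. The others contribute at most $4\int_{\{\xi>\tau^{-2}\}}|\xi'|/\xi\,dr$. This is $O(\log\tau)$ because $\xi$ has finitely many monotone pieces.

*One sector.* Within each sector, $r$ is monotone. Estimate (6) applies to $(\xi,\beta)=(\zeta_0,1)$ in every sector, to $(\zeta_2,\alpha_4)$ in sector 4, and to $(\zeta_1,s_j\alpha_j/\tau)$ in sectors $j=1,3$.

Integrate $\partial_r\dot r$ over a complete or partial passage. The derivative of the final radius with respect to the initial radius is at most $\tau^C$, multiplied by $e^{-I_1}$ in sector 1 and by $e^{I_3}$ in sector 3. Here
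$$
I_j:=\int\frac{s_j}{\tau}\,\alpha_j\,\zeta_1(r)\,dt\in[0,s_j].
$$

In sectors 1–3 with $r>1$, the variable $y$ is constant, and $\partial_y\dot r$ is zero except in sector 2, where it is $O(1/\tau)$. In all other cases, $\partial_y\dot r=0$ and $\partial_r\dot y=O(1)$, while $\partial_y\dot y$ is a nonpositive multiple of the identity plus $O(1/\tau)$. By variation of constants, the Jacobian in $(r,y)$ of any passage has norm at most $\tau^C$. The only exception is sector 3, where the bound is $\tau^C/\eta$.

*Later passages through sector 3.* Each passage after the first is preceded by complete passages through sectors 4, 5, 0, 1 and 2. Thus either $r\le1$, in which case $I_3=0$, or (5) holds.

Under (5), $\partial_y\dot r=0$ in sectors 1–3. Their combined Jacobian is then the identity in $y$, with radial factor at most $\tau^Ce^{I_3-I_1}$. If $r\ge2$ on entering sector 1, then $I_1=s_1\ge I_3$.

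Otherwise let $z_j$ be the value of $r-4$ on entering sector $j$, and let $z$ be its final value in sector 3. We have $z_1<-2$, $z_3\le z_2<0$ and $-3<z<0$. The radial equation gives
$$
e^{I_3-I_1}=\frac{z_2}{z_1}\cdot\frac{z}{z_3}\le\frac32 .
$$
In both cases, the three sectors together contribute at most $\tau^C$. Only boundedly many passages occur in time $15\tau$, so the full Jacobian in $(r,y)$ has norm at most $\tau^C/\eta$.

*The angular direction.* If $r\le1/4$ initially, the trajectory stays in the linear region and $\|D\varphi_t\|\le1$. Otherwise the unit angular vector is $(\tau/r)f_w(x)$ plus a vector of norm $O(\tau)$ in the $(r,y)$ directions. Since $D\varphi_t(x)f_w(x)=f_w(\varphi_t(x))$ is bounded, the claim follows. ∎

### C. Settling Time Analysis

Let $\mathcal Y$ be a maximal $4\eta$-separated subset of $\{w\in\mathbb R^{n-2}:\|w\|\le\rho/4\}$. Comparing volumes gives
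$$
|\mathcal Y|\ge\Big(\frac{\rho}{16\eta}\Big)^{n-2}. \tag{7}
$$
Define pairwise disjoint *windows* $\mathcal W_w$, for $w\in\mathcal Y$, and a set $\mathcal P$ by
$$
\begin{aligned}
\mathcal W_w&:=\{2\le\theta\le3,\ 1\le r\le7,\ \|y-w\|\le\eta\},\\
\mathcal P&:=\{4\le\theta\le5,\ r\ge1/2,\ |r-4|\ge\rho/2\}.
\end{aligned}
$$
Inspection of (4) shows that, for $v,w\in\mathcal Y$,
$$
f_v=f_w\quad\text{outside the closed set }\ \mathcal H\cup\mathcal P\cup\mathcal W_v\cup\mathcal W_w. \tag{8}
$$

**Lemma 5.** *There is a constant $c_0>0$ with the following property. Let $w\in\mathcal Y$, and let a locally absolutely continuous path start in $\mathcal N$ and satisfy*
$$
\|\dot x-f_w(x)\|\le\sigma:=c_0\eta/\tau^2
$$
*at almost every time it is outside $\mathcal N$. Up to and including its first entry into $\mathcal W_w$:*

1. *the path avoids $\mathcal P$ and $\mathcal B(0,1)$;*
2. *it visits no window before time $\tau/2$, and visits to distinct windows are at least $\tau/2$ apart.*

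*Proof.* The set $\mathcal N\subset\mathcal Q$ is disjoint from $\mathcal P$, from $\mathcal B(0,1)$ and from every window. It suffices to examine an *excursion*, meaning a maximal time interval spent outside $\mathcal N$, truncated at the first entry into $\mathcal W_w$.

Put $z:=r-4$. The excursion starts with $|z|,|\theta|,\|y\|<1$. As long as $|z|,\|y\|<2$ and the path avoids $\mathcal P$, we have $\dot\theta\in[1/(2\tau),2/\tau]$. Using the lifted angle as the independent variable, (4) gives
$$
\frac{dz}{d\theta}=(s_3\alpha_3-s_1\alpha_1)z+O(\sigma\tau^2),\qquad
\frac{dy}{d\theta}=-\tau\alpha_4y+O(\sigma\tau^2). \tag{9}
$$

First omit the error terms and follow the solution up to $\theta=2\pi$. It has $|z|<1$ throughout, and $|z|\le e^{s_3-s_1}=\rho/4$ for $\theta\ge2$. The variable $y$ is constant until $\theta=4$, then shrinks, and has norm at most $e^{-\tau}$ for $\theta\ge5$.

On subintervals of $[-1,2\pi]$, the transition factors in (9) are at most $4/\eta$ for $z$ and at most $1$ for $y$. For small $c_0$, the errors therefore change $z$ by at most $\rho/8$ and $y$ by at most $\eta/2$. The conditions used to derive (9) hold with a strict margin, so they persist by continuity.

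At $\theta=2\pi$ the path would be in $\mathcal H\subset\mathcal N$. The excursion therefore ends by then, and item 1 follows.

An excursion crosses sector 2 at most once, with $y$ within $\eta/2$ of its initial value. Since $\mathcal Y$ is $4\eta$-separated, it visits at most one window. It must first cross sector 1, which takes at least $\tau/2$. This proves item 2. ∎

**Theorem 2.** *Let Assumption 1 hold, let $n\ge3$, and let $\complement\mathcal X$ be bounded. There are constants $c,C>0$ such that the following holds whenever*
$$
LT\ge C,\qquad (LT)^C\le A\le e^{cLT}. \tag{10}
$$
*For every deterministic or randomized filter and every $x_0\in\mathcal L$, there is a smooth $\kappa_0\in\mathcal K(L,T,A)$ for which the expected time of first entry into $\mathcal G$ is at least*
$$
\frac{T\,A^{n-2}}{(LT)^{C}} .
$$
*This remains true if (F2) is relaxed to $\|\dot x-\kappa_0(x)\|\le\delta/(AT)$ outside the layer.*

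*Proof.* *Choice of parameters.* For $w\in\mathcal Y$, define in the original coordinates
$$
\kappa^w(x):=\frac{15\tau}{T}\,D\Xi(x)^{-1}f_w(\Xi(x)).
$$
The diffeomorphism $\Xi$ is affine outside a compact set. By Lemma 3, $\kappa^w$ has Lipschitz constant at most $C\tau/T$. Choose $\tau=c_1LT$, with $c_1$ small enough that this is at most $L$. Lemma 3 then gives (N1) and (N2).

Since $\mathcal Z$ is convex and $\Xi$ is bi-Lipschitz, Lemma 4 gives (N3) with factor $\tau^{C_1}/\eta$, for some constant $C_1\ge2$. Set $\eta:=\tau^{C_1}/A$. For suitable constants in (10), $\tau$ is large and (3) holds. Thus $\kappa^w\in\mathcal K(L,T,A)$.

Pass to the coordinates and time scale of $f_w$. A deviation of $\delta/(AT)$ becomes at most $C/(A\tau)$, which is at most $\sigma$ for large $\tau$. Lemma 5 therefore applies to every filtered path.

*A deterministic filter.* Let $x^w$ be its path for the controller indexed by $w$. Let $t_w\in(0,\infty]$ be the first time that $x^w$ enters $\mathcal W_w$. By Lemma 5, the path does not reach $\Xi(\mathcal G)$ before $t_w$. Choose $v\in\mathcal Y$ for which $t_v$ is largest.

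We claim that $x^v(t_w)\in\mathcal W_w$ whenever $t_w<\infty$. This is clear for $w=v$. For $w\ne v$, let $s\le t_v$ be the first time that $x^v$ meets $\mathcal W_v\cup\mathcal W_w$. Before $s$, the path $x^v$ avoids $\mathcal H$ by safety and $\mathcal P$ by Lemma 5. By (8), (F3) and continuity, $x^v$ and $x^w$ agree up to time $s$. Hence $s\le t_w\le t_v$.

If $x^v(s)\in\mathcal W_v$, then $s=t_w=t_v$, and this point would lie in two disjoint windows. So $x^v(s)\in\mathcal W_w$ and $s=t_w$, proving the claim.

Apply item 2 of Lemma 5 to the single path $x^v$. The $j$th smallest of the numbers $t_w$ is at least $j\tau/2$, so their average is at least $|\mathcal Y|\tau/4$. In the original time scale, (7) bounds the average time to reach $\mathcal G$ from below by
$$
\frac{T|\mathcal Y|}{60}\ \ge\ \frac{T}{60}\Big(\frac{\rho A}{16\,\tau^{C_1}}\Big)^{n-2}\ \ge\ \frac{TA^{n-2}}{(LT)^C}.
$$

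*A randomized filter.* The bound on the average holds for every outcome of the random choice. Taking expectations, some fixed $w$ satisfies it in expectation. ∎

The two bounds combine as follows.

**Theorem 3.** *Let Assumption 1 hold.*

1. *If $n=2$, then $\mathcal T(L,T,A)\le CL^2T^3$ for every $A\ge1$.*
2. *If $n\ge3$ and $\complement\mathcal X$ is bounded, then in the range (10),*
$$
(LT)^{-C}\le\frac{\mathcal T(L,T,A)}{TA^{n-2}}\le C(LT)^2 .
$$
3. *If $n\ge3$, $\complement\mathcal X$ is bounded and $LT$ is sufficiently large, then over all controllers satisfying (N1) and (N2),*
$$
Te^{cLT}\le\mathcal T(L,T,e^{LT})\le CT(LT)^2e^{(n-2)LT}.
$$

*Proof.* The upper bounds follow from (2), using $A\ge LT$ in items 2 and 3. The lower bound in item 2 is Theorem 2. For item 3, apply Theorem 2 with $A=e^{cLT}$, where we may take $c\le1$. For large $LT$, this value satisfies (10) and yields the lower bound $Te^{cLT/2}$. The class $\mathcal K(L,T,A)$ grows with $A$, so the claim follows after renaming $c$. ∎

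## V. Conclusion

Under Assumption 1, a filter with memory can preserve the convergence of every locally Lipschitz globally stabilizing controller while intervening only near obstacles. It suffices to search a set of release points of dimension $n-2$. In the plane, this costs at most a quadratic factor in $LT$. In higher dimensions, one ball already forces an exponential worst-case delay, and the search has the optimal exponent in $A$.

The results have limits. The filter is discontinuous and assumes exact measurements and repeatable flights. The lower bound uses specially constructed controllers, and it does not apply to a supervisor that can evaluate the controller inside the obstacles. The optimal powers of $LT$, and the exact exponential rate in item 3 of Theorem 3, are not determined here.
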